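# Tracking the Best Expert When Only the Worst Experts Are Noisy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Hong and Lu showed that the dynamic regret of the experts problem is of order $\sqrt[3]{V\Lambda T}+V$ when the mean losses drift by $V$ over $T$ steps and the losses have total variance $\Lambda$. We determine how far this can be improved by leaving out of $\Lambda$ the $d$ worst arms of each step. This includes counting only the variance of the best arm. For any fixed number of independent arms, we find the minimax regret up to a constant factor. When the remaining arms are noiseless and $V$ is constant, it grows as
$$T^{1/2},\quad T^{3/5},\quad T^{7/11},\quad T^{15/23},\ \dots\qquad\text{for } d=1,2,3,4,\dots,$$
with exponent $(2^{d+1}-2)/(3\cdot 2^d-2)$ in general. A parameter-free algorithm attains these rates. For $d\ge2$, the benefit disappears if the arms may be dependent or the feedback is bandit. The regret is then of order $V^{1/3}T^{2/3}$, as if nothing were known about the variances.

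## 1 Introduction

A learner who repeatedly picks one of $K$ arms should do better when the losses are less noisy. Regret bounds that scale with the variance of the losses make this precise. The sharpest of them involve only the variance of the arm we compete against. This is attractive, since an erratic arm that we never want to play should not spoil the guarantee.

When the loss distributions drift, the natural comparator plays the best arm of each step. Here the known minimax bounds pay for the noise of every arm, including the worst. Is this necessary? If the best arm is always noiseless, is the problem as easy as a noiseless one, or as hard as a general one?

We show that the answer lies strictly in between, and that the exponent of $T$ depends on how many arms may be noisy.

**Related Works.** With total drift $V$ and no control on the variance, the minimax dynamic regret is of order $V^{1/3}T^{2/3}$, with bandit feedback [2] or full information [3]. Wei, Hong and Lu [12] introduced the total variance $\Lambda$ of all arms. They obtained the rate $\sqrt[3]{V\Lambda T}+V$ for full information and, up to logarithms, $\sqrt[3]{V\Lambda T}+\sqrt{VT}$ for bandits. Dependence between arms affects neither rate. Wang et al. [11] studied the linear bandit version. Zhang [14] recently characterized the multi-armed bandit rate for all budgets, within a logarithmic factor, in terms of the largest variance of each step.

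Against a fixed arm, the variance of that arm suffices, both for experts [10] and for bandits [13]. Chen, Luo and Wei [6] gave a parameter-free experts algorithm of this kind and extended it to switching comparators. If the means switch fewer than $\Gamma$ times and the best arm is unique, their result gives regret $\tilde{\mathcal O}(\sqrt{\Gamma\Lambda^*}+\Gamma)$, where $\Lambda^*$ is the total variance of the best arm. Thus the full-information switching bound of [12] survives, up to logarithms, when $\Lambda$ is replaced by $\Lambda^*$.

We know of no corresponding characterization for drifting distributions. Even for $\Lambda^*=0$, the drifting bounds above leave the full-information regret anywhere between $V$ and $V^{1/3}T^{2/3}$.

**Our Results.** Fix $1\le d\le K-1$, and let $\Lambda^*$ bound the total variance that remains when the $d$ worst arms of each step are left out. The case $d=K-1$ counts only the best arm. Define
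$$M=2^d-1,\qquad \Phi_d=T\cdot\max\left\{\left(\frac{\Lambda^*}{T}\right)^{1/M},\ \left(\frac VT\right)^{2/(3M+1)}\right\}.\tag{1}$$

First, we show that with full information and independent arms, the minimax regret is
$$\sqrt[3]{V\cdot\min\{\Lambda,\Phi_d\}\cdot T}+V,\tag{2}$$
up to factors polynomial in $K$ and with no logarithmic gap in $T$. So the bound of [12] cannot be improved as long as $\Lambda\le\Phi_d$, while variance beyond $\Phi_d$ costs nothing more. For $\Lambda^*=0$ and unrestricted $\Lambda$, the rate is
$$V^{1-\alpha_d}\,T^{\alpha_d},\qquad \alpha_d=\frac{2^{d+1}-2}{3\cdot2^d-2}.$$
One noisy arm, always the worst, already raises the regret from $V$ to $\sqrt{VT}$. Two raise it to $V^{2/5}T^{3/5}$. Once $d\ge\log_2\log_2T$, we have $\Phi_d\ge T/2$.

Next, we show that for $d\ge2$ both independence and joint observation are needed. If the arms may be dependent, or the learner sees fewer than $d$ losses per step, then the lower bound holds with $T$ in place of $\Phi_d$, even when $\Lambda^*=0$. In particular, with three or more arms, a noiseless best arm does not improve the bandit rate of [12].

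Finally, we attain the bound $\sqrt[3]{V\Phi_dT}$ without knowing $V$, $\Lambda^*$ or $d$. We do not determine the optimal dependence on $K$. Appendix A compares our bounds with earlier ones.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$, with $K\ge2$. The notations $\mathcal O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $\tilde{\mathcal O}(\cdot)$ also hides logarithms. For a distribution $P$ on $[0,1]^K$, its marginal on the coordinates $S$ is $P^S$.

An *environment* is a sequence of $T$ distributions on $[0,1]^K$, fixed before play. The loss vectors $\ell_1,\dots,\ell_T$ are drawn independently from them, and $\ell_{t,i}$ has mean $\mu_{t,i}$ and variance $\sigma_{t,i}^2$. The arms are *independent* if each of these distributions is a product distribution.

At step $t$, an algorithm *with $m$ observations* chooses an arm $a_t$ and a set $S_t$ of at most $m$ arms, and then sees the losses in $S_t$. Full information means $S_t=[K]$, and bandit feedback means $S_t=\{a_t\}$. The regret is
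$$\mathbb E\sum_{t=1}^T\Big(\mu_{t,a_t}-\min_i\mu_{t,i}\Big).$$

Let $Q_t$ consist of the $K-d$ arms with the smallest means at step $t$, with ties broken in favor of smaller variance. We consider environments satisfying
$$\sum_{t=1}^T\|\mu_t-\mu_{t-1}\|_\infty\le V,\qquad \sum_{t=1}^T\sum_{i\in[K]}\sigma_{t,i}^2\le\Lambda,\qquad \sum_{t=1}^T\sum_{i\in Q_t}\sigma_{t,i}^2\le\Lambda^*,\tag{3}$$
where $\mu_0=0$. The first two quantities are those of [12]. Throughout, $1\le V\le T$, $0\le\Lambda^*\le T$ and $0\le\Lambda\le\infty$.

We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and the inequality behind the Prod algorithm [5]:
$$e^{-z-z^2}\le1-z\qquad\text{for } z\le1/2.\tag{4}$$
The following known result supplies the upper bound in (2) when $\Lambda\le\Phi_d$.

**Theorem 2.1** ([12, Theorem 3.3]). *Given $V$, $\Lambda$ and $T$, there is a full-information algorithm with regret $\mathcal O(\sqrt[3]{V\Lambda T}+\sqrt K\,V)$.*

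## 3 Algorithms

Subsection 3.1 gives an algorithm that is tuned with the budgets, and Subsection 3.2 removes the tuning. Neither needs any bound on $\Lambda$.

### 3.1 Parameter-Dependent Full-Information Algorithm

The difficulty is that $Q_t$ can change at every step, so no single arm need have small variance over an interval. Our idea is to use the other arms to tell when an arm is reliable. If $d-1$ nearly optimal arms are visibly noisy at some step, then any further nearly optimal arm must lie in $Q_t$, unless all arms are nearly optimal. By independence, giving more weight to such steps does not bias that arm's observed losses. These steps may be rare, so we also try every smaller set of arms.

Given $\theta\in[\Phi_d/T,1]$, set
$$\epsilon=\sqrt[3]{\theta V/T},\qquad B=\lceil4\theta/\epsilon^2\rceil.\tag{5}$$
Divide time into intervals $\mathcal I_1,\mathcal I_2,\dots$ of length $B$, the last one possibly shorter. Before interval $\mathcal I_n$, for $n\ge3$, compute a center and weights
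$$c=\min_i\frac1B\sum_{t\in\mathcal I_{n-2}}\ell_{t,i},\qquad w_{t,A}=\prod_{j\in A}(\ell_{t,j}-c)^2,\qquad W_A=\sum_{t\in\mathcal I_{n-1}}w_{t,A},\tag{6}$$
with $w_{t,\emptyset}=1$. For each $A\subseteq[K]$ with $|A|\le d-1$ and each $i\notin A$, define the index
$$U_{A,i}=\frac1{W_A}\sum_{t\in\mathcal I_{n-1}}w_{t,A}\,\ell_{t,i}+\frac{W_{A\cup\{i\}}}{\epsilon W_A^2}\tag{7}$$
if $W_A\ge2/\epsilon$, and $U_{A,i}=\infty$ otherwise. The second term penalizes the variance of the first, in the spirit of [9].

> **Algorithm 1: Cross-Weighted Selection**
>
> **Initialization:** Set $\epsilon$ and $B$ by (5). Play arm 1 in $\mathcal I_1$ and $\mathcal I_2$.
>
> **For** $n=3,4,\dots$: compute the indices by (6) and (7), find a pair $(A,i)$ with the smallest index, and play arm $i$ throughout $\mathcal I_n$.

Its guarantee is the following, proved in Appendix B.

**Theorem 3.1.** *Suppose that the arms are independent or that $d=1$. For any $\theta\in[\Phi_d/T,1]$, the regret of Algorithm 1 is $\mathcal O(K\sqrt[3]{\theta VT^2})$. For $\theta=\Phi_d/T$, this is $\mathcal O(K\sqrt[3]{V\Phi_dT})$.*

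Informally, the number $2^d-1$ arises as follows. Let $p_k$ be the frequency with which $k$ given nearly optimal arms deviate together. Using such steps to estimate one more arm gives variance about $p_{k+1}/(Bp_k^2)$. To keep all these variances above $\theta/B$, the environment needs $p_{k+1}\ge\theta p_k^2$, and hence $p_d\ge\theta^{2^d-1}$. But $p_d$ cannot be much larger than $\Lambda^*/T+1/B$.

### 3.2 Parameter-Free Full-Information Algorithm

With full information we can simulate many copies of Algorithm 1 and aggregate them. A nonuniform prior keeps the cost within a constant factor.

> **Algorithm 2: Aggregated Cross-Weighted Selection**
>
> **Initialization:** For every $d\in[K-1]$ and $0\le j,k\le\lceil\log_2T\rceil$, create a copy of Algorithm 1 with drift budget $V_j=\min\{2^j,T\}$ and with
> $$\theta_{d,j,k}=\min\{1,\ 2^k(V_j/T)^{2/(3M+1)}\}.$$
>
> **For** $t=1,\dots,T$: follow copy $(d,j,k)$ with probability proportional to $2^{-j-k}\exp\big(-(\text{its total past loss})/\sqrt T\big)$.

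We prove the next theorem in Appendix C.

**Theorem 3.2.** *Suppose that the arms are independent or that $d=1$. For all budgets satisfying (3), the regret of Algorithm 2 is $\mathcal O(K\sqrt[3]{V\Phi_dT})$.*

For $d=1$ and fixed $K$, the bound is of order $\sqrt[3]{V\Lambda^*T}+\sqrt{VT}$. This is the parameter-free bound of [12, Theorem 3.5], with $\Lambda^*$ in place of $\Lambda$ and without logarithms. We will see that in this form the term $\sqrt{VT}$ is necessary, even for known budgets.

## 4 Lower Bounds

Subsection 4.1 proves the lower bound in (2), and Subsection 4.2 treats dependent arms and limited feedback.

As in [2, 12], we divide time into intervals and apply the change of measure of [1] in each. We hide one bad arm in each interval, and let the other arms take turns being noiseless. The variances are redrawn at every step, so the learner sees independent samples from a mixture. This device is familiar from heteroskedastic mean estimation [8]. The main task is to construct mixtures with the following properties.

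A *$(\theta,\epsilon,\delta)$-family against $m$ observations* consists of a distribution $P_0$ on $[0,1]^K$ and, for each $b\in[K]$, a random distribution $\mathcal D_b$ on $[0,1]^K$ with finitely many possible values. Writing $P_b=\mathbb E[\mathcal D_b]$ for the mixture, we require:

- **(C1)** Under every value of $\mathcal D_b$, arm $b$ has mean $1/2+\epsilon$ and the other arms have mean $1/2$.
- **(C2)** The sum $x$ of the $K$ variances under $\mathcal D_b$ satisfies $\mathbb E[x]\le\theta$.
- **(C3)** The sum $y$ of the $K-d$ smallest variances among the arms other than $b$ satisfies $\Pr[y>0]\le\delta$ and $\mathbb E[y]\le\delta$.
- **(C4)** $\chi^2(P_b^S\,\|\,P_0^S)\le62K\epsilon^2/\theta$ whenever $|S|\le m$.

The next lemma, proved in Appendix D, turns a family into a fixed environment that meets all three budgets.

**Lemma 4.1.** *Let $V^2/T<L\le\min\{\Lambda,T\}$, and let*
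$$B=\Big\lfloor\sqrt[3]{LT/V^2}\Big\rfloor,\qquad \frac{\max\{L/T,\,1/B\}}{16K}\le\theta\le1,\qquad \epsilon=\sqrt{\frac{\theta}{625K^3B}}.$$
*Then $\epsilon\le\theta/(6K)$. Suppose there is a $(\theta,\epsilon,\delta)$-family against $m$ observations with*
$$\delta\le\frac{\max\{1/B,\ \Lambda^*/T\}}{8K}.$$
*Then every algorithm with $m$ observations has regret at least $\sqrt[3]{VLT}/(500K^3)$ in some environment satisfying (3). At every step of this environment, the means outside $Q_t$ exceed those in $Q_t$ by at least $V/(200K^3T)$. If every value of each $\mathcal D_b$ is a product distribution, the arms are independent.*

The margin shows that our bounds do not depend on tie-breaking. For $d=K-1$, the best arm is unique at every step.

We also use a simple bound from [12]. In each of the first $\lfloor V\rfloor$ steps, give loss 0 to a uniformly chosen arm and loss 1 to the rest, and then keep the last loss vector. Every realization is a noiseless environment with drift at most $V$. Hence the worst-case regret of any algorithm is at least
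$$\lfloor V\rfloor(1-1/K)\ge V/4.\tag{8}$$

### 4.1 Independent Arms

**Theorem 4.2.** *Over environments with independent arms satisfying (3), the worst-case regret of any full-information algorithm is*
$$\Omega\Big(K^{-3}\big(\sqrt[3]{V\min\{\Lambda,\Phi_d\}\,T}+V\big)\Big).$$

Together with Theorems 2.1 and 3.1, this establishes (2).

*Proof.* Let $L=\min\{\Lambda,\Phi_d\}\le T$. By (8), it suffices to prove a bound of $\Omega(K^{-3}\sqrt[3]{VLT})$ when $LT>V^2$. Take $B$ as in Lemma 4.1, and put
$$\bar\theta=\max\{1/B,\ \Lambda^*/T\}^{1/M},\qquad\theta=\bar\theta/(16K).$$

We first check that $\theta$ is admissible. Clearly $1/B\le\bar\theta\le1$. If $L/T\le(\Lambda^*/T)^{1/M}$, then $L/T\le\bar\theta$. Otherwise (1) gives $(L/T)^{3M+1}\le(V/T)^2$, so
$$B^3\le(L/T)(T/V)^2\le(L/T)^{-3M},$$
and again $L/T\le B^{-1/M}\le\bar\theta$.

Take $\epsilon$ as in Lemma 4.1. Since $2\theta^M\le\bar\theta^M/(8K)$, it remains to construct a $(\theta,\epsilon,2\theta^M)$-family of product distributions against $K$ observations. The construction uses only $\theta\le1$ and $\epsilon\le\theta/(6K)$.

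Draw a set $A\subseteq[K]$ with probability proportional to $\pi_{|A|}$, where
$$\pi_k=K^{-k}\,\theta^{2^k-1}.$$
The normalizing constant is at least $\pi_0=1$, so
$$\Pr[|A|=k]\le\theta^{2^k-1}/k!.\tag{9}$$
Let $P_0$ be the law of the following loss vector: the arms in $A$ receive independent fair coins in $\{0,1\}$, and all other arms receive $1/2$.

To define $\mathcal D_b$, draw $A$ and keep only $C=A\setminus\{b\}$. Put
$$q=\Pr[b\in A\mid C]=\frac{\pi_{|C|+1}}{\pi_{|C|}+\pi_{|C|+1}}.$$
As $\pi_{k+1}\le\pi_k/2$, we have $q\le1/3$. Given $C$, let $\mathcal D_b$ be the product distribution in which the arms in $C$ are fair coins, the arms outside $C\cup\{b\}$ equal $1/2$, and arm $b$ takes the values $0,\ 1/2,\ 1$ with probabilities
$$\frac q2,\qquad 1-q-2\epsilon,\qquad \frac q2+2\epsilon.\tag{10}$$
Condition (C1) holds. Note that with $\epsilon=0$ the mixture would be exactly $P_0$.

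For (C2), bound each variance by the second moment about $1/2$. By (9),
$$\mathbb E[x]\le\frac{\mathbb E|A|+2\epsilon}4\le\frac{e\theta+2\epsilon}4\le\theta.$$

For (C3), if $|C|\le d-1$, then at least $K-d$ arms other than $b$ are constant. Hence $y=0$ unless $|A|\ge d$, and always $y\le|A|/4$. By (9), we get $\Pr[y>0]\le(e-1)\theta^M$ and $\mathbb E[y]\le e\theta^M/4$.

For (C4), it suffices to take $S=[K]$, since marginalizing cannot increase the divergence. The losses of the arms other than $b$ have the same law under $P_b$ and $P_0$, and they determine $C$. Given these losses, arm $b$ follows (10) under $P_b$, and follows (10) with $\epsilon=0$ under $P_0$. The conditional $\chi^2$-divergence is
$$4\epsilon^2\Big(\frac1{1-q}+\frac2q\Big)\le\frac{10\epsilon^2}q.\tag{11}$$
The weights were chosen so that $\pi_k^2/\pi_{k+1}=K^{1-k}/\theta$ for every $k$. Averaging (11) over $C$ therefore gives
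$$\chi^2(P_b\|P_0)\le10\epsilon^2\sum_{k=0}^{K-1}\binom{K-1}k\frac{(\pi_k+\pi_{k+1})^2}{\pi_{k+1}}\le\frac{45K\epsilon^2}{2\theta}\sum_{k=0}^{K-1}\binom{K-1}kK^{-k}\le\frac{62K\epsilon^2}\theta,$$
because the last sum is at most $e$. The theorem now follows from Lemma 4.1. ∎

### 4.2 Dependent Arms and Limited Feedback

Algorithm 1 uses the independence of the arms, and each of its indices involves up to $d$ losses from the same step. We show that neither feature can be dropped. Dependent losses were used for bandit lower bounds in [7]. Here they change the exponent of $T$ even with full information.

**Theorem 4.3.** *Let $d\ge2$ and $\Lambda^*=0$. Over environments satisfying (3), the worst-case regret is*
$$\Omega\Big(K^{-3}\big(\sqrt[3]{V\min\{\Lambda,T\}\,T}+V\big)\Big)$$
*in each of the following cases:*

1. *the algorithm has full information and the arms may be dependent;*
2. *the algorithm has $d-1$ observations and the arms are independent.*

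*In particular, the bound holds for every bandit algorithm.*

*Proof.* By (8) and Lemma 4.1, with $L=\min\{\Lambda,T\}$ and $\theta=1$, it suffices to construct $(1,\epsilon,0)$-families for $\epsilon\le1/(6K)$.

In the first case, let $P_0$ give a fair coin to one uniformly chosen arm and $1/2$ to the others. To define $\mathcal D_b$, choose $j\ne b$ uniformly. Given $j$, the distribution $\mathcal D_b$ is as follows. With probability $1/K$, arm $b$ receives a Bernoulli loss of mean $1/2+K\epsilon$. Otherwise arm $j$ receives a fair coin. In both events, all remaining arms receive $1/2$.

Then (C1) holds and $x\le1/4$. The $K-2\ge K-d$ arms outside $\{b,j\}$ are constant, so $y=0$. Under $P_b$, the arm that differs from $1/2$ is still uniform, and therefore
$$\chi^2(P_b\|P_0)=\frac1K\cdot4(K\epsilon)^2=4K\epsilon^2.$$

In the second case, use the construction of Theorem 4.2 with $\pi_k=K^{-k}$ for $k\le d-1$ and $\pi_k=0$ for $k\ge d$. Conditions (C1) and (C2) follow as before, and $y=0$ because $|C|\le d-1$ always.

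For (C4), let $|S|\le d-1$. If $b\notin S$, the two marginals coincide. Otherwise, the losses in $S\setminus\{b\}$ have the same law under $P_b$ and $P_0$. They determine the set $F=A\cap(S\setminus\{b\})$, whose size is at most $d-2$. Since (10) is affine in $q$, the conditional laws of arm $b$ have the same form as before, with $q$ replaced by $\bar q=\Pr[b\in A\mid F]\le1/3$. Moreover,
$$\bar q\ge\frac{\pi_{|F|+1}}{\sum_{A'\supseteq F}\pi_{|A'|}}\ge\frac{K^{-|F|-1}}{K^{-|F|}(1+1/K)^K}\ge\frac1{eK}.$$
By (11), $\chi^2(P_b^S\|P_0^S)\le10eK\epsilon^2$, which proves (C4). ∎

The threshold in the second case is exact. For fixed $K$, we show in Appendix B.2 that $d$ freely chosen observations suffice for the rate $\sqrt[3]{V\Phi_dT}$.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

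[2] O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In *NIPS*, 2014.

[3] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[6] L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

[7] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NIPS*, 2016.

[8] Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. In *COLT*, 2020.

[9] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

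[10] J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *ICML*, 2014.

[11] Z. Wang, J. Xie, Y. Chen, J. C. S. Lui, and D. Zhou. Variance-dependent regret bounds for non-stationary linear bandits. arXiv:2403.10732, 2024.

[12] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. In *NIPS*, 2016. arXiv:1712.00578.

[13] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[14] X. Zhang. Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.

## A Summary and Comparison of Regret Bounds

Table 1 lists the rates for fixed $K$ and unrestricted $\Lambda$. The earlier lower bounds are those of [12], applied with total variance $\Lambda^*$.

**Table 1: Regret when the variance of the $d$ worst arms is unrestricted**

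| Feedback | Arms | $d$ | Lower bound from [12] | Minimax regret |
|---|---|---|---|---|
| Full-info | Either | $1$ | $\sqrt[3]{V\Lambda^*T}+V$ | $\sqrt[3]{V\Lambda^*T}+\sqrt{VT}$ |
| Full-info | Independent | $2$ | $\sqrt[3]{V\Lambda^*T}+V$ | $V^{1/3}(\Lambda^*)^{1/9}T^{5/9}+V^{2/5}T^{3/5}$ |
| Full-info | Independent | $3$ | $\sqrt[3]{V\Lambda^*T}+V$ | $V^{1/3}(\Lambda^*)^{1/21}T^{13/21}+V^{4/11}T^{7/11}$ |
| Full-info | Independent | any | $\sqrt[3]{V\Lambda^*T}+V$ | $\sqrt[3]{V\Phi_dT}$ |
| Full-info | Dependent | $\ge2$ | $\sqrt[3]{V\Lambda^*T}+V$ | $V^{1/3}T^{2/3}$ |
| Bandit | Either | $\ge2$ | $\sqrt[3]{V\Lambda^*T}+\sqrt{VT}$ | $V^{1/3}T^{2/3}$ |

All lower bounds in the last column come from Section 4. The upper bounds come from Theorem 3.1 in the first four rows and from [2] in the last two. Up to logarithms, the upper bound in the first row can also be obtained by restarting the algorithm of [6].

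## B Proof of Theorem 3.1

Since $\theta\ge\Phi_d/T$, we have $\Lambda^*\le T\theta^M$ and $\theta^{3M+1}\ge(V/T)^2=\epsilon^6/\theta^2$. The latter inequality and (5) give
$$\epsilon\le\theta^{(M+1)/2}\le\theta,\qquad B\theta^M\ge4,\qquad B\ge4/\epsilon,\qquad BV\le5\theta V/\epsilon^2=5\epsilon T.\tag{12}$$
In particular, the indices with $A=\emptyset$ are finite.

For $n\ge3$, let $D_n\le1$ be the largest value of $\|\mu_t-\mu_{t'}\|_\infty$ over $t,t'\in\mathcal I_{n-2}\cup\mathcal I_{n-1}\cup\mathcal I_n$. Also let
$$s_n=\frac1B\sum_{t\in\mathcal I_{n-1}}\sum_{i\in Q_t}\sigma_{t,i}^2.$$
The main step is the following lemma, proved in Subsection B.1.

**Lemma B.1.** *For $n\ge3$, the expected regret at each step of $\mathcal I_n$ is $\mathcal O(K\epsilon+D_n+\epsilon s_n/\theta^M)$.*

We have $\sum_nD_n\le3V$ and $\sum_nBs_n\le\Lambda^*\le T\theta^M$. The first two intervals cost at most $2B\le2BV$. By the lemma and (12), the total regret is $\mathcal O(K\epsilon T+BV)=\mathcal O(K\epsilon T)$. As $\epsilon T=\sqrt[3]{\theta VT^2}$, the theorem follows. ∎

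### B.1 Proof of Lemma B.1

Write $D=D_n$ and $s=s_n$, and let $a$ be the arm played in $\mathcal I_n$. Let $\nu$ be the mean vector at the first step of $\mathcal I_{n-1}$, and put $\nu^*=\min_i\nu_i$. The regret at any step of $\mathcal I_n$ is at most $\nu_a-\nu^*+2D$, so it suffices to bound $\mathbb E[\nu_a-\nu^*]$.

We need two lemmas. The first says that no index is much below the mean of its arm.

**Lemma B.2.** *Let $Z=\max\{0,\ \max_{A,i}(\nu_i-D-U_{A,i})\}$. Then $\mathbb E[Z\mid c]\le2K\epsilon$.*

*Proof.* Fix $(A,i)$. Condition on $c$ and on the losses of the arms in $A$ during $\mathcal I_{n-1}$. The losses of arm $i$ in this interval remain independent, with their original laws. Suppose that $W_A\ge2/\epsilon$, and put
$$z_t=\frac{w_{t,A}(\ell_{t,i}-c)}{\epsilon W_A}\in[-1/2,1/2].$$
Since $w_{t,A}^2(\ell_{t,i}-c)^2\le w_{t,A\cup\{i\}}$, we have $(U_{A,i}-c)/\epsilon\ge\sum_t(z_t+z_t^2)$. By (4),
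$$\mathbb E\,e^{-(U_{A,i}-c)/\epsilon}\le\prod_t(1-\mathbb Ez_t)\le e^{-\sum_t\mathbb Ez_t}\le e^{-(\nu_i-D-c)/\epsilon}.$$
Thus $\mathbb E\,e^{(\nu_i-D-U_{A,i})/\epsilon}\le1$, which also holds when the index is infinite. Summing over pairs gives $\mathbb E[e^{Z/\epsilon}\mid c]\le1+K2^{K-1}\le e^{2K}$. Jensen's inequality completes the proof. ∎

The second lemma finds an index with a small penalty.

**Lemma B.3.** *Let $1\le|G|\le d$ and $0<\phi\le1$. Let $(p_A)_{A\subseteq G}$ be nonnegative numbers with $p_\emptyset=1$ and $p_G\le\phi^M$. Then there are $A\subsetneq G$ and $i\in G\setminus A$ such that*
$$p_A\ge\phi^{(M-1)/2}\qquad\text{and}\qquad p_{A\cup\{i\}}\le\phi\,p_A^2.$$

*Proof.* Order $G$, and let $A_k$ consist of its first $k$ elements. Take the smallest $k\ge1$ with $p_{A_k}\le\phi^{2^k-1}$. It exists because $p_G\le\phi^M\le\phi^{2^{|G|}-1}$. Then
$$p_{A_{k-1}}\ge\phi^{2^{k-1}-1}\ge\phi^{(M-1)/2},\qquad p_{A_k}\le\phi\big(\phi^{2^{k-1}-1}\big)^2\le\phi\,p_{A_{k-1}}^2.$$
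Take $A=A_{k-1}$, and let $i$ be the $k$-th element of $G$. ∎

We now prove Lemma B.1. Call arm $i$ *good* if $\nu_i\le\nu^*+2D$. Every arm that is best at some step of $\mathcal I_{n-1}$ is good. Let $G$ be the set of all good arms if there are at most $d$ of them, and any set of $d$ good arms otherwise.

Suppose first that $G\cap Q_t=\emptyset$ for some $t\in\mathcal I_{n-1}$. As $Q_t$ contains a good arm, we must have $|G|=d$, and so $Q_t=[K]\setminus G$. For $j\in Q_t$ and $i\in G$,
$$\nu_j\le\mu_{t,j}+D\le\mu_{t,i}+D\le\nu^*+4D.$$
Hence every arm is within $4D$ of $\nu^*$, and the lemma holds.

We may therefore assume that each $t\in\mathcal I_{n-1}$ has an arm $j_t\in G\cap Q_t$. Let
$$\xi=\max_i\Big|\frac1B\sum_{t\in\mathcal I_{n-2}}(\ell_{t,i}-\mu_{t,i})\Big|.$$
Then $\mathbb E[\xi^2]\le K/(4B)$ and $|c-\nu^*|\le D+\xi$.

Define $p_A=\mathbb E[W_A\mid c]/B\in[0,1]$. We have $w_{t,G}\le(\ell_{t,j_t}-c)^2$ and $|\mu_{t,j_t}-\nu^*|\le3D$, so
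$$p_G\le s+(4D+\xi)^2\le s+2\xi^2+32D^2.\tag{13}$$
Put $\phi=\max\{\theta,p_G^{1/M}\}$, and take the pair $(A,i)$ from Lemma B.3. This pair depends on the observed losses only through $c$. By (5) and (12),
$$Bp_A\ge\frac{4\theta^{(M+1)/2}}{\epsilon^2}\ge\frac4\epsilon.$$

Let $\mathcal E$ be the event $W_A\ge Bp_A/2$, on which $U_{A,i}$ is finite. Given $c$, the variable $W_A$ is a sum of independent variables in $[0,1]$, so its variance is at most $Bp_A$. Chebyshev's inequality gives
$$\Pr[\text{not }\mathcal E\mid c]\le\frac4{Bp_A}\le\epsilon.$$

Given $c$, the event $\mathcal E$ and the weights $w_{t,A}$ are independent of the losses of arm $i$. Since $i$ is good, $\mu_{t,i}\le\nu^*+3D$ throughout $\mathcal I_{n-1}$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}(U_{A,i}-\nu^*)\mid c]\le3D+\frac{4p_{A\cup\{i\}}}{\epsilon Bp_A^2}\le3D+\frac{4\phi}{\epsilon B}\le3D+\frac{\epsilon\phi}\theta.$$
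The algorithm selects the smallest index, so $\nu_a\le U_{A,i}+D+Z$. We use this on $\mathcal E$ and use $\nu_a-\nu^*\le1$ outside it. With Lemma B.2, we obtain
$$\mathbb E[\nu_a-\nu^*]\le(2K+1)\epsilon+4D+\epsilon\,\mathbb E[\phi/\theta].\tag{14}$$

It remains to bound $\phi/\theta$. As $D\le1$ and $\theta\ge\epsilon^{2/(M+1)}$, we have
$$D^{2/M}/\theta\le(D/\epsilon)^{2/(M+1)}\le1+D/\epsilon.$$
The function $u\mapsto u^{1/M}$ is subadditive and at most $1+u$. Hence (13) gives
$$\frac\phi\theta\le1+\frac{p_G^{1/M}}\theta\le2+\frac{s+2\xi^2}{\theta^M}+32\Big(1+\frac D\epsilon\Big).$$
Finally, $\mathbb E[2\xi^2]/\theta^M\le K/8$ by (12). Substituting into (14) proves the lemma.

When $d=1$, only $A=\emptyset$ occurs, so the argument does not use independence between arms. ∎

### B.2 Using Only $d$ Observations

Group the intervals into epochs of $N=\binom Kd$ intervals, one for each set $S$ of $d$ arms, and observe $S$ during its interval. Before epoch $n\ge3$, compute for each $S$:

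- a center $c_S$, the smallest empirical mean in $S$ during its interval of epoch $n-2$;
- the indices (7) with $A\cup\{i\}\subseteq S$, using $c_S$ and its interval of epoch $n-1$.

Throughout epoch $n$, play the arm with the smallest of all these indices.

In the analysis, measure $D$ over three epochs. The proof of Lemma B.2 applies to each of the at most $K4^K$ indices and gives $\mathbb E[Z]=\mathcal O(K\epsilon)$. Apply the rest of Subsection B.1 to the intervals of one set $S\supseteq G$. Since $S$ contains a good arm, $|c_S-\nu^*|\le3D+\xi$, which changes only the constants in (13). Each epoch has $NB$ steps, so the total regret is
$$\mathcal O(K\epsilon T+NBV+N\epsilon\Lambda^*/\theta^M)=\mathcal O\big((K+N)\epsilon T\big).$$

## C Proof of Theorem 3.2

For losses in $[0,1]$, exponential weights with learning rate $\eta$ has regret at most $\ln(1/p)/\eta+\eta T/8$ against an expert of prior weight $p$ [4, Chapter 2]. Copy $(d,j,k)$ has prior weight at least $2^{-j-k}/(4K)$, and its choices depend only on past loss vectors. Hence the regret of Algorithm 2 exceeds that of this copy by at most
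$$\mathcal O\big((1+j+k+\ln K)\sqrt T\big).\tag{15}$$

Choose the smallest $j$ with $V_j\ge V$. Then choose the smallest $k$ with $\theta_{d,j,k}\ge(\Lambda^*/T)^{1/M}$, and write $\theta=\theta_{d,j,k}$. Such a $k$ exists because $(V_j/T)^{2/(3M+1)}\ge T^{-1/2}$. By minimality,
$$2^{j-1}\le V_j\le2V,\qquad 2^{k-1}T^{-1/2}\le\theta\le2\Phi_d/T.$$
Consequently,
$$2^{(j+k-2)/3}\sqrt T\le\sqrt[3]{\theta V_jT^2}\le\sqrt[3]{4V\Phi_dT}.\tag{16}$$

Theorem 3.1 applies to this copy with drift budget $V_j$, so its regret is $\mathcal O(K\sqrt[3]{V\Phi_dT})$. Since $1+j+k=\mathcal O(2^{(j+k)/3})$, inequality (16) gives the same bound for (15). ∎

## D Proof of Lemma 4.1

Since $1/B\le16K\theta$, we have $\epsilon\le4\theta/(25K)\le\theta/(6K)$. Also $\epsilon\le1/(25K)$ and $1\le B\le T$. Put
$$\kappa=\sqrt{\frac L{16K\theta T}}\le1,\qquad\gamma=\frac\epsilon{KB}.$$
Then $\kappa\epsilon=\sqrt{L/(TB)}/(100K^2)$. As $B$ lies between $\frac12\sqrt[3]{LT/V^2}$ and $\sqrt[3]{LT/V^2}$, we get
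$$\kappa\epsilon T\ge\frac{\sqrt[3]{VLT}}{100K^2},\qquad\frac V{100K^2}\le\frac{\kappa\epsilon T}B\le\frac V{100}.\tag{17}$$

**The environment.** We draw it at random before play. Form $\lfloor T/B\rfloor\ge T/(2B)$ intervals of length $B$, and treat each of them independently as follows.

1. Choose $b\in[K]$ uniformly, and assign an independent copy of $\mathcal D_b$ to each step.
2. If the values of $x$ in the interval sum to more than $8K\theta B$, or those of $y$ sum to more than $\Lambda^*B/T$, replace all $B$ distributions by point masses at their means.
3. At each step, mark the $K-d$ arms of smallest variance among those other than $b$. Modify the distribution so that the loss of each unmarked arm is independently overwritten by 1 with probability $\gamma$.
4. Multiply all losses by $\kappa$.

Any remaining steps use a point mass at the last mean vector. All these operations preserve product distributions.

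**The budgets.** Marked arms have mean $\kappa/2$, and unmarked arms have mean at least $\kappa(1+\gamma)/2$. Thus the marked arms form $Q_t$, and by (17) the margin is at least $\kappa\gamma/2\ge V/(200K^3T)$. By step 2, their total variance is at most $\Lambda^*$.

Overwriting raises a mean by an amount in $[0,\gamma]$ and raises a variance by at most $\gamma$. Since $\gamma\le\theta$, the total variance of all arms is at most
$$\kappa^2(8K\theta+K\gamma)T\le L\le\Lambda.$$
By (17) and $V\ge1$, the total drift is at most
$$\Big(\frac12+\epsilon+\gamma\Big)+\frac{\kappa\epsilon T}B+\kappa\gamma T\le\frac34+\frac V{50}\le V.$$
Hence every realization of the environment satisfies (3).

**The regret.** Fix an interval, and condition on the earlier history and on the algorithm's random bits. Let $N_i$ be the number of plays of arm $i$ in the interval. For $b\in\{0,1,\dots,K\}$, let $\mathbb E_b$ denote expectation when the loss vectors of the interval are independent samples from $P_b$, multiplied by $\kappa$. Note that $\sum_{i=1}^K\mathbb E_0[N_i]=B$.

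By the chain rule and (C4), the KL divergence between the observations under $P_b$ and under $P_0$ is at most
$$\frac{62KB\epsilon^2}\theta=\frac{62}{625K^2}\le\frac1{8K^2}.$$
Pinsker's inequality then gives $\mathbb E_b[N_b]\ge\mathbb E_0[N_b]-B/(4K)$.

Given $b$, omitting steps 2 and 3 would produce exactly the losses that define $\mathbb E_b$. We bound the probability that these steps change anything.

- The test on $x$ triggers with probability at most $1/(8K)$, by (C2) and Markov's inequality.
- The test on $y$ triggers with probability at most $1/(8K)$, by (C3). If $\delta\le1/(8KB)$, use a union bound on the events $y>0$. Otherwise $0<\delta\le\Lambda^*/(8KT)$, and Markov's inequality applies.
- Some loss is overwritten with probability at most $KB\gamma=\epsilon\le1/(25K)$.

Averaging over $b$, the expected number of plays of the hidden arm in the actual interval is at least
$$\frac BK\Big(1-\frac14-\frac18-\frac18-\frac1{25}\Big)\ge\frac{2B}{5K}.$$
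Each such play costs at least $\kappa\epsilon$. By (17), the regret averaged over the random environment is at least
$$\frac T{2B}\cdot\frac{2B}{5K}\cdot\kappa\epsilon\ge\frac{\sqrt[3]{VLT}}{500K^3}.$$
Some realization of the environment attains this bound, which proves the lemma. ∎
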